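# Approximated Perspective Relaxations: How Far a Translation Can Go

Claude

*Autonomous unpublished manuscript*

**Abstract** The Approximated Projected Perspective Reformulation (AP²R) of Frangioni, Furini and Gentile strengthens a program with semi-continuous variables by translating each of them. Later variants match the perspective bound at the root node, but in general lose it after branching. We determine the exact fraction $\rho^*$ of that bound which can be kept in the worst case, for separable problems whose costs are strictly convex quadratics, positive on polytopal domains. This fraction is the value of a small convex program. It depends on the block data and on whether the constraints linking the binary variables are absent, covering, packing or arbitrary. One translation, chosen a priori, keeps the fraction $\rho^*$ at every node. Conversely, there are instances with $n$ blocks on which the perspective relaxation reaches a relative gap $O(1/n)$ with a bounded number of nodes, whereas proving the fraction $\rho^*+\varepsilon$ of the optimum takes $2^{\Omega(n)}$ nodes. The latter holds for every exact, linearly constrained, convex quadratic reformulation in which $o(n)$ additional variables enter the quadratic terms, whatever its size and whatever branching rule and valid cuts are used. For non-negative scalar variables, non-negative cost coefficients and covering constraints, the worst-case fraction is $(\sqrt5-1)/2$. It is obtained by multiplying the AP²R translation by this same number.

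**Keywords** Mixed-Integer Quadratic Problems, Semi-continuous Variables, Perspective Reformulation, Branch-and-Cut, Lower Bounds

**Mathematics Subject Classification** 90C11 · 90C20 · 90C57

## 1 Introduction

The effort needed to solve a convex Mixed-Integer Quadratic Program (MIQP) depends on the strength of its continuous relaxation and on the cost of solving that relaxation. We study this trade-off for problems with $n$ semi-continuous blocks:

$$\min\ h(x)+\textstyle\sum_{i=1}^n u_iF_i(p_i)\tag{1}$$
$$p_i\in u_iP_i\qquad i=1,\dots,n\tag{2}$$
$$(p,u,x)\in\mathcal O\tag{3}$$
$$u\in\{0,1\}^n.\tag{4}$$

Each $P_i\subset\mathbb R^d$ is a full-dimensional polytope, some of the variables $x$ may be integer, and $h\ge0$. The cost $F_i$ of an active block includes its fixed charge. Except in the appendix, $F_i$ is a strictly convex quadratic function that is positive on $P_i$.

The Perspective Reformulation (PR) [8,10] represents block $i$ by its convex envelope $\tilde F_i(p_i,u_i)=u_iF_i(p_i/u_i)$. The resulting bound is strong, but computing it calls for conic constraints or cutting planes. For scalar blocks whose binary variables do not appear in (3), projection turns the relaxation into a quadratic program [9].

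Frangioni, Furini and Gentile [6] lifted this projection back to the original variables. Their AP²R represents a block by

$$g_t(p,u)=F\big(p+(1-u)t\big)-(1-u)F(t),\tag{5}$$

where $t=p_{int}$ minimizes the average cost $F(r)/r$ on $P=[p_{min},p_{max}]$. We call $t$ the *translation*, and write AP²R($t$) when other values are used. AP²R has the size of the original model. It gives the PR bound when the blocks are scalar, $p_{min}\ge0$, and (3) does not involve $u$. With linking constraints the bound can be weaker; for $p_{min}<0$ the construction in [6] doubles the variables; vector blocks are not treated.

At the root node, the loss due to linking constraints has since been removed. This is done in [7] with optimal multipliers of those constraints. Wu, Sun, Li and Zheng [12] do it by adding quadratic terms that vanish on feasible solutions, in the spirit of the QCR method [1]. Both methods need the perspective relaxation to be solved first, and their bounds generally fall below it after branching [12, §4]. We know of no earlier result on how much of this loss is unavoidable.

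In this paper we determine that loss in the worst case. In Section 2 we associate a number $\rho^*$ with each block and each of four classes of linking constraints, and show that one translation keeps the fraction $\rho^*$ of the PR bound at every node. Under covering constraints, with non-negative scalar data, $t=p_{int}$ may keep an arbitrarily small fraction, while $t\approx0.618\,p_{int}$ keeps at least $0.618$ (§2.1). We also compute $\rho^*$ in packing, general, two-sided and vector cases (§2.2, §2.3).

In Section 3 we show that exceeding $\rho^*$ can require exponentially many nodes. The reformulation may be tailored to the instance and have any number of linear constraints and additional variables, provided that few of the latter enter the quadratic terms. It may even be recomputed a number of times proportional to the size of the PR tree. Some restriction on the quadratic terms is necessary (§3.3).

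Exponential bounds for general branching are known for linear problems [3,4], and averaging feasible solutions that share a leaf is an established device, used for instance in [5]. Here averaging is combined with Marton's transportation inequality [11], which lets us treat all reformulations at once and identify the exact threshold. A guarantee for non-quadratic costs is given in the appendix.

## 2 The best translation of a block

We omit the block index whenever possible. After a linear change of variables we may assume $F(r)=|r|^2+b^Tr+c$, where $|\cdot|$ is the Euclidean norm. Let $\mathcal C=\{(p,u):u\ge0,\ p\in uP\}$, and set $\tilde F(0,0)=0$ and $\tilde F=+\infty$ outside $\mathcal C$. Expanding (5) gives

$$g_t(p,u)=|p-ut|^2+\ell_t(p,u),\qquad \ell_t(p,u)=(2t+b)^Tp+(c-|t|^2)u.\tag{6}$$

Note that $\ell_t(r,1)=F(r)-|r-t|^2$, so $\ell_t\le\tilde F$. For every $t$, the functions $g_t$ and $\tilde F$ agree at the points of $\mathcal C$ with $u\in\{0,1\}$.

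We classify linking constraints by the directions in which they let $u$ move. For $D\in\{\mathbb R,\mathbb R_+,\mathbb R_-,\{0\}\}$, call $\mathcal O$ *$D$-closed* if

$$(p,u,x)\in\mathcal O,\quad u,u'\in[0,1]^n,\quad u'-u\in D^n\quad\Longrightarrow\quad(p,u',x)\in\mathcal O.$$

The four classes are:

- $D=\mathbb R$: no linking constraints;
- $D=\mathbb R_+$: *covering* constraints, such as variable upper bounds and cutset inequalities;
- $D=\mathbb R_-$: *packing* constraints, such as cardinality and budget constraints;
- $D=\{0\}$: arbitrary constraints.

Constraints on $p$ and $x$ alone are allowed in every class.

We now project the perspective function along the permitted directions, ignoring the bound $u\le1$:

$$\psi(p,u)=\inf\{\tilde F(p,v):v-u\in D\}.\tag{7}$$

The *threshold* of the block is the value of the convex program

$$\rho^*=\max_{\rho,\,t}\big\{\rho:\ F(r)-|r-t|^2\ge\rho\,\psi(r,1)\ \text{ for all vertices $r$ of }P\big\}.\tag{8}$$

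**Lemma 1** *(a) The function $\psi$ is closed and sublinear, and $0\le\psi\le\tilde F$. If $\psi(p,u)$ is finite, then (7) has an optimal solution $v$, and $\psi(p,v)=\tilde F(p,v)$.*

*(b) If $(\rho,t)$ is feasible in (8) and $\rho\ge0$, then $\ell_t\ge\rho\psi$ on $\mathcal C$. The maximum in (8) is attained at some $t\in P$, and $0<\rho^*\le1$.*

*Proof* The function $\tilde F$ is sublinear and continuous on $\mathcal C$. Its level sets are compact, because $\tilde F(p,v)\ge v\min_PF$. This gives attainment in (7). Each level set of $\psi$ is then the sum of a compact set and a closed cone, hence closed. The rest of (a) follows because $D$ is a convex cone.

The points $(r,1)$ with $r$ a vertex generate $\mathcal C$, so sublinearity gives $\ell_t\ge\rho\psi$ on $\mathcal C$. Take $(p,u)\in\mathcal C$ with $p\ne0$, and $v$ optimal in (7). Then $\tilde F(p,v)\ge\ell_t(p,v)\ge\rho\tilde F(p,v)$ and $\tilde F(p,v)>0$, so $\rho\le1$.

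Projecting $t$ onto $P$ preserves feasibility in (8), which gives attainment. Finally, if $t$ minimizes $F$ on $P$, then $\ell_t(r,1)\ge F(t)>0$ on $P$. Hence $\rho^*>0$. □

**Theorem 1** *Let $\mathcal O$ be $D$-closed and $\rho\ge0$. Suppose that $(\rho,t_i)$ is feasible in (8) for every block $i$. At any node obtained by fixing some of the $u_i$ to $0$ or $1$ and restricting $p$ and $x$, the AP²R($t$) bound is at least $\rho$ times the PR bound.*

*Proof* We claim that for each $(p,u)\in\mathcal C$ with $u\le1$ there is $u'\in[0,1]$ such that

$$u'-u\in D,\qquad(p,u')\in\mathcal C,\qquad g_t(p,u)\ge\rho\tilde F(p,u'),\tag{9}$$

with $u'=u$ if $u\in\{0,1\}$. Applied to every block, the claim maps each point of the node relaxation to another such point. The theorem then follows from $h\ge0$ and $\rho\le1$.

The claim is clear for $u\in\{0,1\}$. Otherwise, let $v$ be optimal in (7). There are two cases.

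a. If $v\le1$, take $u'=v$. Then $g_t(p,u)\ge\ell_t(p,u)\ge\rho\psi(p,u)=\rho\tilde F(p,v)$.

b. If $v>1$, take $u'=1$. Since $u<1<v$, the first two conditions in (9) hold by convexity. Put $r=p/v$. The function $\tilde F(p,\cdot)$ attains its minimum over $[u,v]$ at $v$. Therefore $F(p)\ge\tilde F(p,v)$, and its derivative $c-|r|^2$ at $v$ is non-positive. Expansion gives

$$g_t(p,u)-\ell_t(p,v)-F(p)+\tilde F(p,v)=uv|r-t|^2+(1-u)\big(v|r|^2-c+(v-u)|t|^2\big)\ge0.$$

By Lemma 1, $\ell_t(p,v)\ge\rho\tilde F(p,v)$. Hence

$$g_t(p,u)\ge\rho\tilde F(p,v)+\big(F(p)-\tilde F(p,v)\big)\ge\rho F(p).\qquad\square$$

### 2.1 The covering case

Let $\varphi=(\sqrt5-1)/2$, so that $1-\varphi=\varphi^2$.

**Proposition 1** *Let $D=\mathbb R_+$, $d=1$, $p_{min}\ge0$, $b\ge0$ and $c>0$. Then $(\rho,t)=(\varphi,\varphi\,p_{int})$ is feasible in (8). The infimum of $\rho^*$ over these blocks is $\varphi$.*

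*Proof* Write $e=p_{int}$, which is the point of $P$ nearest to $\sqrt c$, and let $t=\varphi e$.

At the vertex $p_{min}$, since $\psi\le\tilde F$, it suffices to show $(p_{min}-t)^2\le\varphi^2F(p_{min})$. If $t<p_{min}$, this follows from $p_{min}-t\le(1-\varphi)p_{min}\le\varphi\,p_{min}$. If $t\ge p_{min}$, then $e>p_{min}$, so $e\le\sqrt c$ and $(t-p_{min})^2\le\varphi^2c$.

At the other vertex, taking $v=p_{max}/e$ in (7) gives $\psi(p_{max},1)\le p_{max}F(e)/e$. Thus

$$\ell_t(p_{max},1)-\varphi\,\psi(p_{max},1)\ \ge\ \varphi\,\frac{p_{max}}{e}(e^2-c)+c-\varphi^2e^2.$$

Either $e=p_{max}$ or $e^2\ge c$. In both cases the right-hand side is at least $\varphi(1-\varphi)e^2+(1-\varphi)c>0$.

For tightness, take $F(r)=r^2+1$ and $P=[0,M]$ with $M\ge1$. Then $\psi(0,1)=1$ and $\psi(M,1)=2M$, so (8) reads

$$\rho\le1-t^2,\qquad\rho\le t+\frac{1-t^2}{2M}.$$

Since $\min\{1-t^2,t\}\le\varphi$, we obtain $\rho^*\le\varphi+1/(2M)$. □

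*Example 1* Take $n$ copies of this last block and the single constraint $\sum_iu_i\ge1$. The optimum, the PR bound and even the ordinary continuous bound equal $1$. With $t=p_{int}=1$ we have $g_t(0,u)=u^2$, so the point $p=0$, $u_i=1/n$ shows that the AP²R bound is at most $1/n$. With $t=\varphi$ the bound is at least $\varphi$.

### 2.2 The packing and general cases

For $D=\{0\}$ we have $\psi(r,1)=F(r)$. For a scalar block, (8) then requires $|r-t|\le\sqrt{(1-\rho)F(r)}$ at both endpoints. Therefore

$$\rho^*=1-\left(\frac{p_{max}-p_{min}}{\sqrt{F(p_{min})}+\sqrt{F(p_{max})}}\right)^2.$$

*Example 2* Let $F(r)=r^2+1$ and $P=[0,M]$ with $M\ge1$. For arbitrary constraints the formula gives $\rho^*=2/(1+\sqrt{1+M^2})$.

For packing constraints, $\psi(0,1)=0$ and $\psi(M,1)=1+M^2$. The optimum is at $t=1=p_{int}$, and $\rho^*=2M/(1+M^2)$.

Without linking constraints, $\psi(M,1)$ drops to $2M$. The same translation then gives $\rho^*=1$, as found in [6].

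### 2.3 The two-sided and vector cases

In these cases there is a loss even for $D=\mathbb R$.

*Example 3* Let $F(r)=r^2+1$ and $P=[-M,M]$ with $M\ge1$. Then $\psi(\pm M,1)=2M$, and (8) becomes $2\rho M\le1-t^2-2|t|M$. Hence $\rho^*=1/(2M)$. The optimal translation is $t=0$, which is the ordinary formulation.

*Example 4* Let $F(r)=|r|^2+1$ and $P=[0,M]^d$ with $M\ge\sqrt d$. Then $\psi(r,1)=2|r|$ at every vertex, and the vertex $0$ imposes $|t|\le1$. Some coordinate of $t$ is at most $|t|/\sqrt d$. The nonzero vertex on the corresponding axis gives

$$2\rho M\le1-|t|^2+2M|t|/\sqrt d\le2M/\sqrt d.$$

The choice $t=(1,\dots,1)/\sqrt d$ is feasible with $\rho=1/\sqrt d$. Hence $\rho^*=1/\sqrt d$.

## 3 Going beyond the threshold

We first specify the methods to which the lower bound applies. A *reformulation* of an instance is a problem

$$\min\{Q(z):z=(p,u,x,y)\in Z\},$$

where $Q$ is a convex quadratic function and $Z$ is defined by finitely many linear constraints and integrality conditions. We require exactness: for every feasible solution $(p,u,x)$ of the instance, the minimum of $Q$ over $y$ is attained and equals the cost of that solution. A point $z$ attaining it is a *lift* of the solution.

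The additional variables $y$ may be continuous or integer, and their number is unrestricted. We call one of them *nonlinear* if it appears in a quadratic term of $Q$. Variables defined as affine functions of $(p,u,x)$ are substituted out before counting. Thus AP²R($t$) has no nonlinear additional variables, and adding a linear extended formulation of any size does not create any.

A *certificate* of the bound $B$ is a finite family of *leaves*. Each leaf consists of a reformulation and a convex set on which its objective is at least $B$. Every feasible solution of the instance must have a lift in some leaf.

A branch-and-cut tree proving the bound $B$ gives a certificate. This holds for any branching into convex subproblems, including spatial branching, and any convex cuts valid for the feasible points of the reformulation at a node. Different leaves may use different reformulations, which covers recomputing the translations inside the tree. The definition does not cover symmetry or dominance arguments that discard solutions without bounding their cost. Nor does it cover perspective cuts, which replace the quadratic objective by a stronger non-quadratic one.

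**Theorem 2** *Fix a block $(P,F)$, a class $D$, a number $\varepsilon>0$, and a prime $q$ not smaller than the number of vertices of $P$. There is $\gamma>0$ with the following property. For every sufficiently large power $n$ of $q$ and every integer $1\le s<n$, there is an instance with $n$ copies of the block, $h=0$, $qs$ binary variables $x$, and a $D$-closed set $\mathcal O$ given by $qs+1$ linear constraints, such that:*

*(i) its optimal value is $\mathrm{OPT}=\Theta(n)$, and the PR proves the bound $\mathrm{OPT}-\max_PF$ with $qs$ leaves, by branching on $x$;*

*(ii) every certificate of the bound $(\rho^*+\varepsilon)\mathrm{OPT}$ that uses at most $\max\{1,\gamma s\}$ reformulations, each with at most $\gamma n$ nonlinear additional variables, has at least $e^{\gamma n}$ leaves.*

By Theorem 1, the best translation proves $\rho^*(\mathrm{OPT}-\max_PF)$ on the tree in (i), so the threshold is exact. For scalar blocks we may take $q=2$ and $s=1$, and that tree consists of a single branching. Larger values of $s$ show that the reformulation must be recomputed a number of times proportional to the size of that tree.

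In particular, within this class of reformulations the constant $\varphi$ of Proposition 1 cannot be improved, and for the block of Example 3 nothing has a better worst-case ratio than the ordinary formulation.

### 3.1 Every reformulation behaves like a translation

Consider an instance with $n$ copies of the block and $h=0$. Assume that, for some $x^0$, the set $U$ of those $p$ for which $(p,\mathbf 1,x^0)$ is feasible has nonempty interior. Write the objective of a reformulation as

$$Q(z)=|Lz|^2+\text{an affine function},\qquad Lz=L_pp+L_uu+L_xx+L_yy.$$

If there are $k$ nonlinear additional variables, then $\operatorname{rank}L_y\le k$. Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the range of $L_y$.

For a random vector $X$, put $\operatorname{Var}X=\mathbb E|X-\mathbb EX|^2$. The loss caused by averaging is then

$$Q(\mathbb Ez)=\mathbb EQ(z)-\operatorname{Var}(Lz).\tag{10}$$

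We show that this loss is essentially no smaller than that of a suitable translation.

**Lemma 2** *There is a matrix $J$ with $J^TJ=I$ and $\Pi L_p=\Pi J$.*

*Proof* Fix $p\in U$ and a lift of $(p,\mathbf 1,x^0)$. With its integer components fixed, the remaining components of $y$ solve a linearly constrained convex quadratic program, and so satisfy the KKT conditions. Fix also the complementarity pattern. These conditions become a linear system $A\zeta\le a+A'p$ in the continuous components and the multipliers, and every solution of this system gives a lift.

A minimal face of its solution set has the form $\{\zeta:A_I\zeta=a_I+A'_Ip\}$ for a set of rows $I$. This face contains $A_I^+(a_I+A'_Ip)$, where $A_I^+$ is the pseudoinverse.

There are countably many choices of integer components, patterns and sets $I$. Hence there is a countable family of affine maps $y(p)=Yp+y^0$ such that, for every $p\in U$, one of them gives a lift. For some map in the family, the polynomial equation

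$$Q(p,\mathbf 1,x^0,Yp+y^0)=\textstyle\sum_iF(p_i)$$

therefore holds on a set of positive measure, and so holds identically. Comparing quadratic terms gives $|(L_p+L_yY)p|^2=|p|^2$. Take $J=L_p+L_yY$. □

The next proof uses Marton's inequality ([11]; see also [2, Ch. 8]) in the following form. If $u\in\{0,1\}^n$ has independent components and $\mathcal E$ is an event of positive probability, then $u$ can be coupled with a vector $u'$, distributed as $u$ conditioned on $\mathcal E$, so that

$$\mathbb E|u-u'|^2\le\sqrt{\tfrac n2\ln\big(1/\Pr(\mathcal E)\big)}.\tag{11}$$

Here $|u-u'|^2$ is the Hamming distance. We also set $R=\max_{r\in P}|r|$.

**Lemma 3** *For all $\eta,\omega>0$ there is $\gamma>0$, depending only on $\eta$, $\omega$ and $R$, with the following property. For each reformulation with $k\le\gamma n$ there are $t_1,\dots,t_n\in P$ such that*

$$\operatorname{Var}(Lz\mid\mathcal E)\ \ge\ \textstyle\sum_i\omega_i|r_i-t_i|^2-\eta n\tag{12}$$

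*whenever:*

- *the $u_i$ are independent $0$–$1$ variables with variances $\omega_i\ge\omega$;*
- *$p_i=r_iu_i$ for fixed points $r_i\in P$, $x$ is fixed, and $y$ is any function of $u$;*
- *$\mathcal E\subseteq\{0,1\}^n$ has probability at least $e^{-2\gamma n}$.*

*Proof* The matrix $L_u$ may be arbitrarily large, so we first truncate it. Fix $K\ge R/\sqrt\omega$. Take a singular value decomposition of $\Pi L_u$. Define the symmetric matrix $V$ to multiply each left singular vector with singular value $\nu>K$ by $K/\nu$, and to agree with $\Pi$ on the orthogonal complement of these vectors. The vectors lie in the range of $\Pi$, so $V=V\Pi$ and the eigenvalues of $V$ lie in $[0,1]$. In particular,

$$VL_y=0,\qquad VL_p=VJ.$$

Let $T=-VL_u$, with columns $\tau_i$. Its spectral norm is at most $K$, and each truncated singular value contributes $K^2$ to its squared Frobenius norm $\|T\|_F^2$. Thus at most $k+\|T\|_F^2/K^2$ eigenvalues of $V$ differ from $1$, and

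$$\|I-V\|_F\le\sqrt k+\|T\|_F/K.\tag{13}$$

Let $J_i$ consist of the $d$ columns of $J$ belonging to block $i$. Define $t_i$ as the projection of $J_i^T\tau_i$ onto $P$. These points do not depend on the $r_i$ or on the distribution. Since $J_i^TJ_i=I$,

$$|J_ir_i-\tau_i|\ge|r_i-J_i^T\tau_i|\ge|r_i-t_i|.$$

Put

$$a=\big(\textstyle\sum_i\omega_i|J_ir_i-\tau_i|^2\big)^{1/2},\qquad a_0=\big(\textstyle\sum_i\omega_i|r_i-t_i|^2\big)^{1/2}.$$

Then $a\ge a_0$, and $a_0\le R\sqrt n$ because $\omega_i\le1/4$. The triangle inequality also gives $\|T\|_F\le a/\sqrt\omega+R\sqrt n$.

Up to a constant vector, $VLz=Gu$, where $G$ has columns $VJ_ir_i-\tau_i$. The vectors $J_ir_i$ are pairwise orthogonal and have norm at most $R$. Hence $\|G\|\le R+K$ and $\sum_i|(I-V)J_ir_i|^2\le R^2\|I-V\|_F^2$. By independence and (13),

$$\begin{aligned}\sqrt{\operatorname{Var}(Gu)}&=\big(\textstyle\sum_i\omega_i|VJ_ir_i-\tau_i|^2\big)^{1/2}\ \ge\ a-R\|I-V\|_F\\&\ge\Big(1-\frac R{K\sqrt\omega}\Big)a_0-R\sqrt k-\frac{R^2\sqrt n}K.\end{aligned}$$

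Now use the coupling (11), for which $\mathbb E|u-u'|^2\le n\sqrt\gamma$. Since $\sqrt{\operatorname{Var}}$ is a seminorm and $V$ is a contraction,

$$\sqrt{\operatorname{Var}(Lz\mid\mathcal E)}\ge\sqrt{\operatorname{Var}(Gu')}\ge\sqrt{\operatorname{Var}(Gu)}-(R+K)\gamma^{1/4}\sqrt n\ge a_0-\xi\sqrt n,$$

where

$$\xi=\frac{R^2}{K\sqrt\omega}+\frac{R^2}K+R\sqrt\gamma+(R+K)\gamma^{1/4}.$$

It follows that $\operatorname{Var}(Lz\mid\mathcal E)\ge a_0^2-2R\xi n$. Choosing first $K$ large and then $\gamma$ small gives $2R\xi\le\eta$. □

### 3.2 The hard instances

The instances contain several scenarios, selected by $x$. Each scenario is easy for a suitable translation, but different scenarios require different ones.

*Proof of Theorem 2*

**Step 1: a dual solution of (8).** List the vertices of $P$, with repetitions if needed, as $r^j$ for $j$ in the finite field $\mathbb F_q$. Put $\rho=\rho^*+\varepsilon/2$. Then

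$$\max_{t\in P}\ \min_j\ \big[\ell_t(r^j,1)-\rho\,\psi(r^j,1)\big]<0.$$

The bracket is concave in $t$. By the minimax theorem there are weights $\pi_j\ge0$, summing to $1$, such that the weighted sum of the brackets is negative on all of $P$. A small perturbation makes every $\pi_j$ positive.

A closed sublinear function is the supremum of its linear minorants. We can therefore choose linear functions $\lambda_j\le\psi$, with $\lambda_j(r^j,1)\ge0$, such that

$$\frac1q\sum_j\pi_j\ell_t(r^j,1)\le\rho\Psi\quad\text{for all }t\in P,\qquad\text{where }\ \Psi=\frac1q\sum_j\pi_j\lambda_j(r^j,1).\tag{14}$$

Since $\psi\le\tilde F$, and $\psi(0,-v)=0$ for $v\in D$, they satisfy

$$\lambda_j\le\tilde F,\qquad\lambda_j(0,v)\ge0\quad\text{for }v\in D.\tag{15}$$

Taking for $t$ the minimizer of $F$ on $P$ in (14) shows that $\Psi>0$. So $\lambda_{j_0}(r^{j_0},1)>0$ for some $j_0$. Multiply $\lambda_{j_0}$ by the largest factor that preserves $\lambda_{j_0}\le\tilde F$, and update $\Psi$. The factor is at least $1$, so (14) and (15) remain valid. Now $\lambda_{j_0}(\bar r,1)=F(\bar r)$ for some $\bar r\in P$.

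Finally, choose $\eta>0$ and then $\delta\in(0,1/2]$ such that

$$\rho\Psi+4\eta<(\rho^*+\varepsilon)(\Psi-\eta),\qquad4R^2\delta\le\eta,\qquad q\delta\Psi\le F(\bar r).\tag{16}$$

None of these quantities depends on $n$ or $s$.

**Step 2: the instance.** Let $n=q^m$ and index the blocks by $i\in\mathbb F_q^m$. Fix a set $S$ of $s$ nonzero vectors of $\mathbb F_q^m$. A *scenario* is a pair $\theta=(\sigma,\alpha)\in S\times\mathbb F_q$. It gives block $i$ the type $\theta(i)=\sigma^Ti+\alpha$, so each type occurs exactly $n/q$ times.

With $\beta=\delta n(\Psi-\eta)$, define $\mathcal O$ by

$$\sum_\theta x_\theta=1,\qquad\sum_i\lambda_{\theta(i)}(p_i,u_i)\ge\beta-\Gamma(1-x_\theta)\quad\text{for all }\theta.\tag{17}$$

The $x_\theta$ are binary, and $\Gamma$ is large enough to make the inequality redundant when $x_\theta=0$. By (15), $\mathcal O$ is $D$-closed.

Branching on the $x_\theta$ one at a time produces $qs$ leaves. In each of them some $x_\theta$ equals $1$, and (15) and (17) give a PR bound of at least $\beta$.

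Conversely, in any scenario we can activate $\lceil\beta/F(\bar r)\rceil$ blocks of type $j_0$ at the point $\bar r$; by (16) there are enough such blocks. This solution is feasible, so $\beta\le\mathrm{OPT}\le\beta+F(\bar r)$. This proves (i).

For $u=\mathbf 1$ and $p_i=r^{\theta(i)}$, the left-hand side of the inequality for $\theta$ is at least $n\Psi>\beta$. Since $P$ is full-dimensional, the interior assumption of §3.1 holds.

**Step 3: a scenario that no reformulation serves.** Take $\gamma$ from Lemma 3, applied with $\eta\delta$ in place of $\eta$ and with $\omega=\delta\min_j\pi_j/2$. Let $H$ bound $|\ell_t(r^j,1)|$ over $t\in P$ and all $j$. Decrease $\gamma$, if necessary, so that $\gamma<\eta^2/(qH^2)$.

For a reformulation with associated points $t_i$, define

$$w(i,j)=\pi_j\ell_{t_i}(r^j,1),\qquad W(\theta)=\frac1n\sum_iw(i,\theta(i)),\qquad\bar W=\frac1{qn}\sum_{i,j}w(i,j).$$

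By (14), $\bar W\le\rho\Psi$. Say that the reformulation *serves* $\theta$ if $W(\theta)>\rho\Psi+\eta$. For fixed $\sigma$, the average of $W(\sigma,\alpha)$ over $\alpha$ is $\bar W$. Hence a single reformulation cannot serve all scenarios.

To handle several reformulations, consider the vectors

$$\chi_\sigma(i,j)=\mathbf 1[j=\sigma^Ti]-1/q.$$

Two distinct linear forms agree at exactly $n/q$ points, so these vectors are pairwise orthogonal. Moreover $|\chi_\sigma|^2\le n$ and $\langle w,\chi_\sigma\rangle=n\big(W(\sigma,0)-\bar W\big)$. Bessel's inequality gives

$$\sum_{\sigma\in S}\big(W(\sigma,0)-\bar W\big)^2\le|w|^2/n\le qH^2.$$

Each reformulation therefore serves at most $qH^2/\eta^2$ of the $s$ scenarios $(\sigma,0)$, and $\gamma s$ reformulations cannot serve them all. Thus, for any certificate as in (ii), some scenario $\theta$ is served by none of its reformulations.

**Step 4: a leaf with a weak bound.** Suppose that this certificate has fewer than $e^{\gamma n}$ leaves. Set $x_\theta=1$ and $r_i=r^{\theta(i)}$. Draw the $u_i$ independently with $\Pr(u_i=1)=\delta\pi_{\theta(i)}$, and let $p_i=r_iu_i$. The variances satisfy $\omega_i\ge\omega$ and $\omega_i\ge\delta\pi_{\theta(i)}-\delta^2$.

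The left-hand side of the inequality for $\theta$ in (17) has mean $\delta n\Psi$. The cost has mean $\mu=\delta\sum_i\pi_{\theta(i)}F(r_i)$. Both have variance $O(n)$. By Chebyshev's inequality, for large $n$, with probability at least $1/2$ the solution is feasible and costs at most $\mu+\eta\delta n$.

Assign each such solution to a leaf containing one of its lifts. Some leaf receives a set $\mathcal E$ of probability at least $e^{-\gamma n}/2\ge e^{-2\gamma n}$. This leaf is convex, so it contains the conditional mean $\bar z$ of these lifts. Applying (10) and (12) to its reformulation gives

$$\begin{aligned}Q(\bar z)&\le\mu-\textstyle\sum_i\omega_i|r_i-t_i|^2+2\eta\delta n\\&\le\delta\textstyle\sum_i\pi_{\theta(i)}\big(F(r_i)-|r_i-t_i|^2\big)+4R^2\delta^2n+2\eta\delta n\\&\le\delta n\big(W(\theta)+3\eta\big)\\&\le\delta n(\rho\Psi+4\eta).\end{aligned}$$

By (16), this is smaller than $(\rho^*+\varepsilon)\beta\le(\rho^*+\varepsilon)\mathrm{OPT}$. This contradicts the definition of a certificate. □

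### 3.3 One nonlinear variable per block

The limit $\gamma n$ on nonlinear additional variables in Theorem 2 cannot be replaced by $n$.

*Example 5* Represent the two-sided block of Example 3 by

$$\min_y\{(y-u)^2+2y:\ y\ge p,\ y\ge-p\}.$$

For $u\le1$ the objective is non-decreasing in $y\ge0$, so the minimum is $g_1(|p|,u)$. By Example 2 and symmetry, it satisfies (9) for $D=\mathbb R$ with $\rho=1$. One additional continuous variable per block thus recovers the whole PR bound, without the second binary variable used in [6]. By Theorem 2, $\Omega(n)$ nonlinear additional variables are needed to improve on $1/(2M)$ by any fixed amount with a subexponential tree.

*Example 6* Represent the block $F(r)=r^2+1$, $P=[0,M]$, $M\ge1$, by

$$g(p,u)=\min_y\{y^2-y+u+p:\ y\le p,\ y\le u-p\}.$$

This is exact: $g(0,0)=0$, and for $u=1$ the minimizer $y=\min\{p,1-p\}$ gives $p^2+1$. Moreover $g\ge\max\{u,2p\}$. There are three cases:

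- if $p\le u$, then $g\ge\frac45(u+p^2/u)$;
- if $u<p\le1$, then $g\ge2p=\tilde F(p,p)$;
- if $p>1$, then $y\le1-p<0$, so $g\ge(p-1)^2+2p=F(p)$.

Hence (9) holds under covering constraints with $\rho=4/5>\varphi$, for every $M\ge1$.

## 4 Conclusions

For separable, positive, strictly convex quadratic costs, the translation introduced in [6] is worst-case optimal among exact convex MIQP reformulations with $o(n)$ nonlinear additional variables, once its value is chosen by (8). Tailoring the objective to the instance, adding linear extended formulations and using general branching cannot improve its ratio without an exponential tree.

The right translation depends on the linking constraints. For covering constraints and non-negative scalar data, multiplying $p_{int}$ by $(\sqrt5-1)/2$ gives the best uniform guarantee and needs no preliminary solve.

These are worst-case statements, and we have not tested the new translations computationally. The best ratio achievable with $\kappa n$ nonlinear additional variables, for fixed $0<\kappa<1$, remains open.

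## Appendix

Formula (5) does not require a quadratic cost. Under covering constraints, a constant guarantee also holds for general convex non-decreasing costs.

**Proposition 2** *Let $P=[p_{min},p_{max}]$ with $p_{min}\ge0$, and let $F$ be continuous, convex, positive and non-decreasing on $P$. Put $\kappa=F(p_{int})/p_{int}$, and let $t$ minimize $F(r)-\kappa r/2$ on $P$. Then (9) holds for $D=\mathbb R_+$ with $\rho=1/2$. Consequently, under covering constraints, AP²R($t$) keeps half of the PR bound at every node as in Theorem 1.*

*Proof* Write $e=p_{int}$ and $\mu=F(t)-\kappa t/2$. Since $F(r)\ge\kappa r$ on $P$, with equality at $e$,

$$\max\{F(p_{min}),\kappa t\}\le F(t)\le2\mu\le F(e)=\kappa e.$$

In particular $t\le e$. The function $E(r)=F(r)-\kappa r/2-\mu$ is non-negative on $P$ and non-decreasing to the right of $t$. By (5),

$$g_t(p,u)=E\big(p+(1-u)t\big)+\kappa p/2+\mu u.$$

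For $u\in\{0,1\}$ take $u'=u$. For $0<u<1$ there are three cases.

a. If $p\le eu$, take $u'=u$. Convexity gives $F(r)\le F(p_{min})+\kappa r$ on $[p_{min},e]$. Hence $\tilde F(p,u)\le2\mu u+\kappa p\le2g_t(p,u)$.

b. If $eu<p\le e$, take $u'=p/e$. Then $\tilde F(p,u')=\kappa p\le2g_t(p,u)$.

c. If $p>e$, take $u'=1$. Then $g_t(p,u)\ge E(p)+\kappa p/2=F(p)-\mu\ge F(p)/2$. □
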